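# Learning from Adaptively Selected Noisy Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the selective Mallows model of Fotakis, Kalavasis and Stavropoulos, a sample is a noisy ranking of a subset of $n$ alternatives. We ask what one such sample is worth when the learner chooses the subsets adaptively, each of size at most $s$. For every $s$ and every spread parameter $\beta$, we determine the sample complexity, with its leading constant, of ordering all but $o(n)$ alternatives and of retrieving the top-$k$ ranking for $k=o(n)$. For the complete ranking and $s=2$, Gu and Xu showed that the optimal cost is the cost of searching plus the cost of verifying. We prove the corresponding formula for every $s$ when $\beta\ge 3.5$. We then show that it is false for every $s\ge3$ when $\beta$ is small, because one sample can do both jobs. For triples, it holds exactly when $\beta\ge\beta^\star\approx2.44$.

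## 1 Introduction

A system that collects preferences can often decide what to ask. It may show a user a handful of alternatives, receive an imperfect ranking of them, and choose the next handful accordingly. The cost of learning the true order in this way is known precisely when two alternatives are shown at a time (Gu and Xu, 2023).

Fotakis, Kalavasis and Stavropoulos (2021) introduced the selective Mallows model to describe noisy rankings of larger sets. They fix the sets in advance, and find that in the worst case larger sets do not reduce the number of times each pair must be compared. In their model, the noise on a pair depends on its distance *within the selected set*. The reliability of a comparison therefore depends on what is shown alongside it.

An adaptive learner controls this context. We ask how much it can gain, and whether the structure of the optimal pairwise algorithm survives when more than two alternatives are ranked at once.

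### 1.1 The Adaptive Selective Mallows Model

Fix an integer $s\ge2$ and a spread parameter $\beta>0$, and let $q=e^{-\beta}$. The Mallows distribution $\mathcal M_\sigma$ with center $\sigma$ gives a ranking $\pi$ probability proportional to $q^{d_{KT}(\sigma,\pi)}$, where $d_{KT}$ counts discordant pairs (Mallows, 1957).

There is an unknown central ranking $\pi_0$ of $[n]$. At step $t$, a randomized algorithm that knows $\beta$ selects a set $S_t$ of at most $s$ alternatives. It receives a fresh sample $\pi_t$ from the Mallows distribution centered at the reduced ranking $\pi_0|_{S_t}$. It stops after $T$ steps, and its *cost* is $\max_{\pi_0}\mathbb E T$.

Let $r^\star(n,\epsilon)$ be the infimum of the costs of algorithms that, for every $\pi_0$, output $\pi_0$ with probability at least $1-\epsilon$. Define $r^\star_k(n,\epsilon)$ likewise for the ordered list of the top $k$ alternatives.

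Three quantities describe a single sample.

- The *capacity* is $C_m=\log m!-H_m$, where $H_m$ is the entropy of a Mallows ranking of $m$ alternatives.
- The *reversal divergence* $D_m$ is the Kullback–Leibler divergence between two Mallows distributions on $m$ alternatives with opposite centers. In particular, $D_2=\beta\tanh(\beta/2)$.
- Let $V_m$ take the value $v\in\{0,\dots,m-1\}$ with probability proportional to $q^v$. The *block information* $J_s$ is the mutual information between a fair bit and an observation distributed as $V_s$ or as $s-1-V_s$, according to the bit. It measures what a sample says about whether one alternative precedes or follows all the other $s-1$.

### 1.2 Contribution

We first show that the whole capacity of a sample can be used. Ordering all but $o(n)$ alternatives costs $(1+o(1))\,n\log n/C_s$ (Theorem 3.1).

Exact retrieval must also verify every adjacent pair, and a sample contains at most $s-1$ such pairs. Adding the two costs gives
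$$A(n,\epsilon)=\frac{n\log n}{C_s}+\frac{n\log(n/\epsilon)}{(s-1)D_2}.$$
We prove that $r^\star=(1+o(1))A$ for every $s$ when $\beta\ge3.5$ (Corollary 2.4).

For $s=2$ this formula holds at all noise levels. We show that this is special to pairs: for every $s\ge3$ and all small $\beta$, the cost is smaller than $A$ by a constant factor (Theorem 4.1). For $s=3$ we locate the transition exactly (Corollary 4.2). Below the transition we have upper and lower bounds, but we do not determine the leading constant.

Finally, $r_k^\star=(1+o(1))\,n\log(k/\epsilon)/D_s$ for every $s$, $\beta$ and $k=o(n)$ (Theorem 5.1). For fixed $\beta$ and large $s$ we have $C_s\sim s\log s$ and $D_s\sim\beta s^2/2$. So a ranking of $s$ alternatives is worth $\Theta(s)$ comparisons for exact retrieval, $\Theta(s\log s)$ for approximate retrieval, and $\Theta(s^2)$ for the top $k$.

The main text outlines the arguments. Complete proofs are in the appendices.

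**Notation.** Logarithms are natural, and $a\succ b$ means that $a$ precedes $b$. We let $n\to\infty$ and $\epsilon=\epsilon_n\to0$, at any rate unless stated otherwise. The parameters $s,\beta$ are fixed, and implicit constants may depend on them. Random relabeling lets us assume that $\pi_0$ is uniform whenever convenient.

### 1.3 Related Work

Feige et al. (1994) found the order of magnitude of sorting and selection with noisy pairwise comparisons. Wang et al. (2022) studied the leading constant for sorting. The work closest to ours is that of Gu and Xu (2023), who determined it to be $1/C_2+1/D_2$. We follow their plan of placing most alternatives among random pivots, verifying, and reinserting the rest. The idea of revealing which queried alternatives are close, in the lower bound, is also theirs. Zhu et al. (2023) proved the case $s=2$, $k=1$ of Theorem 5.1.

For larger sets, Beigel and Gill (1990) studied noiseless sorting, and Gelles et al. (2024) studied it with few rounds. Saha and Gopalan (2019) and Ren et al. (2019) give order-of-magnitude bounds under Plackett–Luce noise. We recall that adaptive selective Mallows samples are discussed, without leading constants, in the thesis of Stavropoulos (2020), which we have not been able to consult. We know of no earlier leading constant for noisy rankings with $s\ge3$.

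We borrow several tools:

- the backtracking walk of Feige et al. (1994);
- posterior bisection (Burnashev and Zigangirov, 1974);
- the removal of correlations by conditioning on a few variables (Montanari, 2008; Raghavendra and Tan, 2012);
- change of measure for adaptive sampling (Kaufmann et al., 2016);
- likelihood ratios against a maximized null hypothesis (Wasserman et al., 2020).

## 2 Retrieving the Central Ranking

Our algorithm computes a nearly correct list $\Lambda$ by Theorem 3.1, and then repairs it. Fix a small $\eta>0$, and let $\ell=\log(4n/\epsilon)$ and $R=\lceil(1+\eta)\ell/D_2\rceil$.

**Algorithm 1** (verification of a list $\Lambda$).

1. Cut $\Lambda$ into *windows* of $s$ consecutive alternatives, successive windows sharing one alternative. The last window may be shorter. Sample each window $R$ times.
2. *Certify* a consecutive pair $(a,b)$ if, among its $R$ samples, those with $a\succ b$ outnumber the others by at least $\ell/\beta$.
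3. Scan $\Lambda$ with a stack. Let $b$ be the next alternative and $a$ the top of the stack. Push $b$ if the stack is empty or $(a,b)$ is certified. Otherwise compare $a$ and $b$ with error probability $e^{-\ell}$. If $a$ wins, push $b$. If not, pop $a$ and set both aside.
4. Insert the alternatives set aside by noisy binary search, each with error probability $e^{-\ell}$.

**Theorem 2.1.** *For all $s\ge2$ and $\beta>0$, we have $r^\star(n,\epsilon)\le(1+o(1))A(n,\epsilon)$.*

The proof is in Appendix B.

For the lower bound, we measure how much capacity a sample loses by containing adjacent pairs. A *block pattern* is a partition of $m\le s$ alternatives into $j$ ordered lists, called blocks. It has $v=m-j$ *links*, the consecutive pairs within blocks. A ranking is *compatible* with the pattern if it is one of the $j!$ concatenations of the blocks.

Let $\mathrm{Cap}$ be the maximum of $I(\sigma;\pi)$ over random compatible $\sigma$, where $\pi\sim\mathcal M_\sigma$. Define
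$$\lambda_s=\min\ \frac{C_s-\mathrm{Cap}}{v},$$
where the minimum is over patterns with $v\ge1$.

**Theorem 2.2.** *For all $s\ge2$ and $\beta>0$,*
$$r^\star(n,\epsilon)\ge(1-o(1))\left(\frac{n\log n}{C_s}+\frac{\lambda_s}{C_s}\cdot\frac{n\log(n/\epsilon)}{D_2}\right).$$

In outline, a typical adjacent pair of $\pi_0$ must be sampled about $\log(n/\epsilon)/D_2$ times. Before each sample, we announce which of its pairs are adjacent. Only $n-1$ pairs are ever announced, so the announcements carry negligible information. Once they are made, each adjacent pair lowers the information in the sample by at least $\lambda_s$.

**Lemma 2.3.** *We have $C_2\le\lambda_s\le C_s/(s-1)$. The upper bound is attained for every $s$ if $\beta\ge3.5$. Moreover, $\lambda_3=\min\{C_3/2,\ C_3-J_3\}$.*

Both statements are proved in Appendix C. With Theorem 2.1, they give the following.

**Corollary 2.4.** *If $\lambda_s=C_s/(s-1)$, then $r^\star(n,\epsilon)=(1+o(1))A(n,\epsilon)$. In particular, this holds for every $s$ when $\beta\ge3.5$.*

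## 3 Approximating the Central Ranking at Capacity

The Ulam distance $d_U(\Lambda,\pi_0)$ is the least number of alternatives whose deletion makes the two rankings agree.

**Theorem 3.1.** *For every $\eta>0$ there are $c>0$ and an algorithm that, for large $n$, has cost at most $(1+\eta)n\log n/C_s$ and outputs $\Lambda$ with $\mathbb E\,d_U(\Lambda,\pi_0)\le n^{1-c}$. Conversely, an algorithm with $\mathbb E\,d_U=o(n)$ for all $\pi_0$ has cost at least $(1-o(1))n\log n/C_s$.*

To extract nearly $C_s$ nats from a sample, we want its reduced central ranking to be nearly uniform given the past. Binary insertion does not achieve this, and earlier samples make the positions of the alternatives dependent.

We process a large batch of alternatives together, so that many of them have nearly the same posterior marginal. If $s$ of these are nearly independent, we sample them. If not, locating a few of them gives information about all the others, and this cannot happen often. The proof is in Appendix D. The batch size is a very large constant, and we make no claim of practicality.

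## 4 Searching and Verifying at the Same Time

Suppose that most alternatives are already nearly sorted, and that we search for the position of a further alternative $x$. As a pivot we can use a block of $s-1$ consecutive alternatives. The sample gives $J_s$ nats about $x$.

It also compares $s-2$ pairs that are probably adjacent, which saves $(s-2)/(s-1)$ samples in Algorithm 1. Its net price is therefore $1/(s-1)$. This suggests the condition in the next theorem.

**Theorem 4.1.** *Let $s\ge3$ and $\log(1/\epsilon)=O(\log n)$. If $(s-1)J_s>C_s$, then*
$$r^\star(n,\epsilon)\le(1-\Omega(1))A(n,\epsilon).$$
*For every $s\ge3$, the condition holds for all sufficiently small $\beta$.*

Two things could spoil the saving. Alternatives inserted later may split a pivot block, so we insert only a small fraction in this way. Binary searches also tend to reuse the same pivots, so we shift each search at random.

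For triples, the conditions of Corollary 2.4 and Theorem 4.1 are complementary.

**Corollary 4.2.** *The equation $C_3=2J_3$ has a unique positive solution $\beta^\star\approx2.44$. For $s=3$ and $\log(1/\epsilon)=O(\log n)$, we have $r^\star=(1+o(1))A$ if and only if $\beta\ge\beta^\star$.*

The proofs are in Appendix E. At $\beta^\star$, a pairwise comparison errs with probability about $8\%$.

**Remark 4.3.** The leading constant for $s=3$ and $\beta<\beta^\star$ remains open, as does the location of any transition for $s\ge4$. For $s=3$, $\epsilon=n^{-o(1)}$ and $\beta\to0$, Theorems 2.1 and 2.2 place $\beta^2r^\star/(n\log n)$ asymptotically between $30/11$ and $35/11$.

## 5 Retrieving the Top-$k$ Ranking

To rule out that an alternative is among the best, every comparison it loses is useful. Thus all $\binom s2$ pairs of a sample contribute.

**Theorem 5.1.** *For all $s\ge2$, $\beta>0$ and $1\le k=o(n)$,*
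$$r_k^\star(n,\epsilon)=(1+o(1))\frac{n\log(k/\epsilon)}{D_s}.$$

The algorithm repeatedly forms random groups. Each alternative accumulates evidence that it is not first in its group, and is eliminated when this evidence reaches about $\log(k/\epsilon)$. A sample produces about $D_s$ units of evidence in total. The top $k$ alternatives rarely meet one another, so they survive. The proof is in Appendix F.

## References

R. Beigel and J. Gill. Sorting $n$ objects with a $k$-sorter. *IEEE Trans. Computers*, 1990.

M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Computing*, 1994.

M. Fligner and J. Verducci. Distance based ranking models. *J. Royal Statistical Society B*, 1986.

D. Fotakis, A. Kalavasis and K. Stavropoulos. Aggregating incomplete and noisy rankings. *AISTATS*, 2021. arXiv:2011.00810.

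R. Gelles, Z. Lotker and F. Mallmann-Trenn. Sorting in one and two rounds using $t$-comparators. arXiv:2405.12678, 2024.

Y. Gu and Y. Xu. Optimal bounds for noisy sorting. *STOC*, 2023. arXiv:2302.12440.

E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

C. Mallows. Non-null ranking models. I. *Biometrika*, 1957.

A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

W. Ren, J. Liu and N. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

A. Saha and A. Gopalan. Active ranking with subset-wise preferences. *AISTATS*, 2019.

K. Stavropoulos. Diploma thesis, National Technical University of Athens, 2020.

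Z. Wang, N. Ghaddar and L. Wang. Noisy sorting capacity. *ISIT*, 2022.

L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS*, 2020.

B. Zhu, Z. Wang, N. Ghaddar, J. Jiao and L. Wang. Noisy computing of the OR and MAX functions. arXiv:2309.03986, 2023.

# Appendices

## A Preliminaries

Let $g(x)=(1+x)\log(1+x)-x\log x$. This is the largest entropy of a nonnegative integer variable with mean at most $x$.

**(P1)** The inversion code maps a Mallows ranking of $m$ alternatives bijectively to independent variables $V_1,\dots,V_m$ (Fligner and Verducci, 1986). Hence $H_m=\sum_{i\le m}H(V_i)$. The number of alternatives that a sample places ahead of the center's first alternative is distributed as $V_m$. For the center's last alternative it is distributed as $m-1-V_m$.

Direct computation gives $H(V_i)=\psi(\beta)-\psi(i\beta)$, where $\psi(x)=g(1/(e^x-1))$. We have $\psi'(x)=-x/(4\sinh^2(x/2))\in(-1/x,0)$. So both $H(V_i)$ and $\log i-H(V_i)$ increase with $i$, and both vanish at $i=1$. It follows that, for $m\ge2$, the ratio $C_m/(m-1)$ is nondecreasing and
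$$H_2\le \frac{H_m}{m-1}\le g\Big(\frac q{1-q}\Big).$$

**(P2)** The restrictions of a sample to disjoint intervals of its center are independent Mallows rankings. Indeed, permuting an interval among the positions it occupies changes $d_{KT}$ only through the pairs inside it. In particular, the probability $e_d$ that two alternatives at distance $d$ in the center are inverted depends only on $d$.

**(P3)** Let $\xi_{ab}=1$ if $a\succ b$ in the sample, and $\xi_{ab}=-1$ otherwise. Suppose that $a\succ_\sigma b$. Exchanging $a$ and $b$ in a ranking that inverts them lowers its distance to $\sigma$ by at least $1$, and by exactly $1$ if they are adjacent in $\sigma$. So under $\mathcal M_\sigma$,
$$\mu_{ab}:=\mathbb E\,\xi_{ab}\ge\tanh(\beta/2),$$
with equality for adjacent pairs. From the form of the density,
$$\mathrm{KL}(\mathcal M_\sigma\|\mathcal M_\tau)=\beta\sum_{a\succ_\sigma b,\ b\succ_\tau a}\mu_{ab}.$$
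Thus $D_m=\beta\sum_{a\succ_\sigma b}\mu_{ab}$, which is nondecreasing in $m$ by (P2).

**(P4)** (Feige et al., 1994.) With error probability $\delta\le1/4$, the following numbers of noisy pairwise comparisons suffice in the worst case:

- $O(\log(1/\delta))$ to compare two alternatives;
- $O(\log(N/\delta))$ to search a sorted list of length $N$;
- $O(N\log(1/\delta))$ to find the first of $N$ alternatives;
- $O(N\log(N/\delta))$ to sort $N$ alternatives.

## B Proof of Theorem 2.1

Run Algorithm 1 on the list of Theorem 3.1, and let $U=d_U(\Lambda,\pi_0)$.

**Correctness.** If a consecutive pair $(a,b)$ is wrongly ordered, then (P3) gives
$$\mathbb E[e^{\beta\xi_{ab}}\mid\text{past}]\le\frac{qe^\beta+e^{-\beta}}{1+q}=1$$
for each of its samples. By Markov's inequality, it is certified with probability at most $e^{-\ell}$. So a false certificate occurs with probability at most $\epsilon/4$. Steps 3 and 4 each err with probability at most $\epsilon/4$. Without these errors, the stack is always sorted and the output is $\pi_0$.

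**Cost.** Step 1 uses at most $nR/(s-1)+R$ samples. At most $2U$ consecutive pairs are wrongly ordered. By (P3) and Azuma's inequality, a correctly ordered pair stays uncertified with probability $e^{-\Omega(\eta^2R)}=o(1)$.

Suppose that no error occurs. The pairs set aside are disjoint inversions of $\Lambda$, so there are at most $U$ of them. A comparison in step 3 occurs only at an uncertified consecutive pair, or just after a pair is set aside. If an error occurs, steps 3 and 4 still use only $O(n\ell)$ samples. Their expected cost is therefore
$$O(\ell\,\mathbb EU)+o(n\ell).\tag{1}$$
Since $\mathbb EU=o(n)$, the total cost is at most $(1+\eta+o(1))A$. As $\eta$ is arbitrary, the theorem follows. ∎

## C Proofs of Theorem 2.2 and Lemma 2.3

Let $\pi_0$ be uniform. Consider an algorithm of finite cost that must output $F(\pi_0)$ with error probability at most $\epsilon$.

**Lemma C.1.** *Let $\theta$ be uniform on a finite set and independent of $\pi_0$. Let each map $\sigma\mapsto\sigma^\theta$ be a bijection of the rankings. For fixed $\sigma'$, define the random ranking $\sigma$ by $\sigma^\theta=\sigma'$. Suppose that, for every $\sigma'$, the value $F(\sigma)$ never equals $F(\sigma')$, and equals any other given value with probability at most $1/N$. Then, running the algorithm on $\pi_0$,*
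$$\mathbb E\sum_{t\le T}\mathrm{KL}\big(\mathcal M_{\pi_0|_{S_t}}\,\|\,\mathcal M_{\pi_0^\theta|_{S_t}}\big)\ge(1-\epsilon)\log(N/\epsilon)-\log2.$$

*Proof.* Let $P$ and $Q$ be the joint laws of $\pi_0$, $\theta$ and the transcript when the algorithm runs on $\pi_0$ and on $\pi_0^\theta$, respectively. By the chain rule, the left side is $\mathrm{KL}(P\|Q)$.

Let $E$ be the event that the output is $F(\pi_0)$. Then $P(E)\ge1-\epsilon$. Under $Q$, the variable $\theta$ is independent of the pair formed by $\pi_0^\theta$ and the output, and $E$ requires an error. Hence $Q(E)\le\epsilon/N$. Data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. ∎

### Proof of Theorem 2.2

Let $v_t$ be the number of pairs in $S_t$ that are adjacent in $\pi_0$. Apply Lemma C.1 with $N=n-1$, where $\theta\in[n-1]$ exchanges positions $\theta$ and $\theta+1$. By (P3), the $t$-th divergence averaged over $\theta$ is $D_2v_t/(n-1)$. Therefore
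$$\mathbb E\sum_{t\le T}v_t\ge(1-o(1))\frac{n\log(n/\epsilon)}{D_2}.\tag{2}$$

We now enlarge the transcript without changing the algorithm. It begins with the algorithm's random seed. Before $\pi_t$, it lists the set $G_t$ of ordered pairs $(a,b)$ in $S_t$, not listed earlier, such that $b$ immediately follows $a$ in $\pi_0$.

Apply Gibbs' inequality against the law that includes each ordered pair of $S_t$ independently with probability $1/\ell$. This gives
$$H(G_t\mid\text{past})\le\mathbb E|G_t|\log\ell+O(\Pr[T\ge t]/\ell).$$
Also, $\sum_t|G_t|<n$.

Given the past and $G_t$, the set $S_t$ carries a known block pattern with $v_t$ links, and $\pi_0|_{S_t}$ is compatible with it. So the conditional mutual information between $\pi_0$ and $\pi_t$ is at most $C_s-\lambda_sv_t$. This includes $v_t=0$, because $C_m\le C_s$ for $m\le s$. Fano's inequality and the chain rule yield
$$(1-\epsilon)\log n!-\log2\le\big(C_s+O(1/\ell)\big)\mathbb ET-\lambda_s\,\mathbb E\sum_{t\le T}v_t+n\log\ell.$$
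Substitute (2). Since $\lambda_s>0$ by Lemma 2.3 and $n\log\ell=o(n\ell)$, the theorem follows. ∎

### Proof of Lemma 2.3

Fix a pattern with parameters $m,j,v$ and a random compatible center $\sigma$. Write $I=I(\sigma;\pi)=H(\pi)-H_m$.

**General bounds.** A single block of size $s$ has $\mathrm{Cap}=0$, so $\lambda_s\le C_s/(s-1)$.

By (P2), the restrictions of $\pi$ to the blocks are independent Mallows rankings whose centers do not depend on $\sigma$. Under the uniform law they are independent and uniform. If the block sizes are $b_1,\dots,b_j$, then data processing and (P1) give
$$\log m!-H(\pi)\ge\sum_iC_{b_i}\ge vC_2.$$
Thus $I\le C_s-vC_2$, and $\lambda_s\ge C_2$.

**Triples.** For $s=3$, the only pattern with $v\ge1$ and $j>1$ has blocks $(x)$ and $(a,b)$. The likelihood ratio between its two centers depends only on the position of $x$. By (P1) and symmetry, $\mathrm{Cap}=J_3$. The single blocks contribute $C_3$ and $C_3/2$ to the minimum, which gives the formula for $\lambda_3$.

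**The case $\beta\ge3.5$.** It suffices to prove
$$I\le(j-1)\frac{C_m}{m-1}.\tag{3}$$
Indeed, $j-1\le s-1-v$, so (P1) then gives $I\le C_s-vC_s/(s-1)$.

The cases $j=1$ and $j=m$ are immediate, so let $2\le j<m$. Put
$$u=j-1,\qquad h=\frac{H_m}{m-1},\qquad g_1=g\Big(\frac q{1-q}\Big),\qquad g_2=g\Big(\frac{2q}{1-q}\Big).$$
Then $u+v=m-1$, and (3) says that $Y\le G$, where
$$Y=I-\log j!+uh,\qquad G=\frac u{m-1}\log m!-\log j!.$$
We bound $Y$ in two ways. First, $I\le\log j!$, so $Y\le ug_1$ by (P1).

Second, for each link $(a,b)$ record the offset $\Delta=\pi(b)-\pi(a)$. Record also the order in which the blocks first appear in $\pi$. These data determine $\pi$: the offsets fix the shape of each block, and each block in turn must start at the first free position. The sign of $\Delta$ has entropy $H_2$.

To bound $|\Delta|$, fix $\sigma$ and let $z$ lie $d$ places after $b$ in $\sigma$. Exchanging $a$ and $b$ changes the probability of a ranking by a factor of exactly $q$. Hence
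$$e_d-e_{d+1}=\Pr[a\succ z\succ b]-\Pr[b\succ z\succ a]=\frac{1-q}{1+q}\Pr[z\text{ lies between }a\text{ and }b].$$
The left side sums over $d$ to at most $e_1=q/(1+q)$. The alternatives before $a$ are symmetric, so $\mathbb E(|\Delta|-1)\le2q/(1-q)$. Consequently $H(\pi)\le\log j!+v(H_2+g_2)$, and
$$Y\le v(H_2+g_2-h)\le vg_2.$$

Averaging the two bounds with weights $v/(m-1)$ and $u/(m-1)$ gives
$$Y\le\frac{uv}{m-1}(g_1+g_2).$$
The second differences of $i\mapsto\log i!$ on $\{1,\dots,m\}$ are at least $\log\frac m{m-1}$. Since $m\ge3$,
$$G\ge\frac{uv}2\log\frac m{m-1}\ge\frac{uv}{m-1}\log\frac32.$$
Finally, $g_1$ and $g_2$ decrease with $\beta$. At $\beta=3.5$ we have $g_1<0.14$ and $g_2<0.24$, whereas $\log(3/2)>0.40$. ∎

## D Proof of Theorem 3.1

Suppose that $B-1$ pivots, whose order is known, cut the central ranking into $B$ *cells*. Call a procedure *bounded* if its number of samples has a deterministic upper bound.

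**Lemma D.1.** *For all $\eta,\delta\in(0,1/4)$ and all sufficiently large $B$, there are an integer $M$ and a bounded randomized procedure with the following property. Given $M$ further alternatives, it estimates their cells $X_1,\dots,X_M$. For every central ranking, each estimate is wrong with probability at most $\delta$, and the expected number of samples is at most $(1+\eta)M\log B/C_s$.*

*Proof.* Only the order of the $M+B-1$ alternatives involved matters, so there are finitely many inputs. We first fix a prior of full support on them and bound the average cost. We choose constants $\gamma,B,N,M$ in this order, independently of the prior.

**The procedure.** Probabilities and entropies refer to the current posterior. Initially all $M$ alternatives are *active*. Repeat the first applicable rule.

(a) Suppose that an active $i$ has $\Pr[X_i=b]\ge\gamma$ for some $b$. Test whether $X_i=b$ by comparisons with the pivots of that cell. The $t$-th test of $i$ has error probability $\delta2^{-t-1}$. If it accepts, output $b$ for $i$ and deactivate $i$.

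(b) Suppose that no $N$ active alternatives have marginals pairwise within $\gamma$ in total variation. Locate each active alternative by binary search with error probability $\delta/2$, and stop.

(c) Take $N$ active alternatives with such close marginals. Greedily pick distinct $i_1,i_2,\dots$ among them, subject to $I(X_{i_{j+1}};X_{i_1},\dots,X_{i_j})\le\gamma$. If $s$ alternatives can be picked, sample them once.

(d) Otherwise the greedy choice stopped at some $j<s$. Locate $i_1,\dots,i_j$ by binary search, so accurately that the observations $Z$ satisfy $H(X_{i_1},\dots,X_{i_j}\mid Z)\le\gamma/2$. By Fano's inequality this takes $O_{B,\gamma}(1)$ samples.

Estimates are produced only in (a) and (b). The error guarantee therefore holds for every input, whatever the prior.

**Average cost.** Let $X=(X_1,\dots,X_M)$. The potentials $\Phi=H(X)$ and $\Psi=\sum_iH(X_i)$ lie in $[0,M\log B]$, and no step increases either of them in expectation.

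In (c), the chain rule bounds the divergence of $(X_{i_1},\dots,X_{i_s})$ from the product of its marginals by $s\gamma$. By Pinsker's inequality, its law is within $\sqrt{s\gamma}+s\gamma$ of $\nu^{\otimes s}$, where $\nu$ is the law of $X_{i_1}$. All atoms of $\nu$ are below $\gamma$. So under $\nu^{\otimes s}$ a tie has probability at most $s^2\gamma$, and without ties the order is uniform.

Thus, up to probability $O(\sqrt\gamma)$, the reduced central ranking is uniform and is determined by $X$. The sample $\pi$ satisfies $H(\pi)\ge\log s!-o_\gamma(1)$ and $H(\pi\mid X)\le H_s+o_\gamma(1)$, where $o_\gamma(1)\to0$ as $\gamma\to0$, uniformly in $B$. Each such step lowers $\Phi$ by at least $C_s-o_\gamma(1)$ in expectation. For small $\gamma$, the expected number of these steps is at most $(1+\eta/4)M\log B/C_s$.

In (a), each test accepts with conditional probability at least $\gamma/2$, and the $t$-th test costs $O(t+\log(1/\delta))$. The expected total is $O_{\gamma,\delta}(M)$, independently of $B$.

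In (d), each of the other $N-j$ alternatives satisfies
$$I(X_i;Z)\ge I(X_i;X_{i_1},\dots,X_{i_j})-H(X_{i_1},\dots,X_{i_j}\mid Z)\ge\gamma/2.$$
So $\Psi$ drops by at least $(N-s)\gamma/2$ in expectation. The expected number of these steps is at most $2M\log B/((N-s)\gamma)$. For large $N$, their expected total cost is at most $M$.

For (b), cover the simplex of distributions on $[B]$ by finitely many sets of diameter $\gamma$. This shows that only $O_{B,\gamma}(N)$ alternatives are still active. For large $M$, the step costs at most $M$.

For large $B$, the average cost is therefore strictly below $a=(1+\eta/2)M\log B/C_s$. It stays below $a$ if we force the action of (b) after sufficiently many steps. This makes the procedure bounded.

**Removing the prior.** Consider all bounded randomized procedures with the error guarantee. Their vectors of expected costs, indexed by the inputs, form a convex set of nonnegative vectors.

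Suppose that none has all coordinates below $a'=(1+\eta)M\log B/C_s$. A separating hyperplane then gives a prior under which every average cost is at least $a'$. Mixing in a little of the uniform prior gives a prior of full support under which every average cost exceeds $a$. This is a contradiction. ∎

**The walk.** Suppose now that there are $B^L-1$ ordered pivots. Arrange the cells as the leaves of a complete $B$-ary tree, so that each node is an interval of cells. Attach to each leaf an infinite chain of copies of it. Put $\delta=\eta/16$.

Every non-pivot alternative starts at the root and moves for $\lceil(1+\eta)L\rceil$ rounds. In each round it tests, with error probability $\delta$, whether it lies in the interval of its node. The test always accepts at the root.

- If the test rejects, the alternative moves to the parent.
- If it accepts at depth at least $L$, the alternative moves down the chain.
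- If it accepts at a smaller depth, the alternative moves to the child estimated by Lemma D.1, applied with the node's $B-1$ inner pivots to batches of $M$. The fewer than $M$ alternatives left over at a node use binary search with error probability $\delta$.

Given the past, each move goes toward the far end of the correct chain with probability at least $1-2\delta$. By Azuma's inequality, at most $\eta L/2$ moves fail to do so, except with probability $e^{-\Omega(\eta^2L)}$. In that case the net progress is at least $L$, so the alternative ends at the correct leaf or on its chain. An alternative that ends at depth below $L$ is assigned an arbitrary cell.

Take $B$ large enough that a test costs at most $\eta\log B/C_s$. The expected cost is then $(1+O(\eta))L\log B/C_s$ per alternative, plus $O_{B,M}(LB^L)$ in total for the leftovers.

**Upper bound.** Take $L$ maximal with $B^L\le n^{1-\eta}$. Choose the pivots at random and sort them with error probability $1/n$, using $o(n)$ samples. Except with probability $O(1/n)$, they are correctly sorted and every cell has at most $n^{2\eta}$ members. The exceptional event contributes negligibly, because the algorithm always uses $O_\eta(n\log n)$ samples.

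Run the walk. For each cell that receives at most $2n^{2\eta}$ alternatives, sort them with error probability $n^{-\eta}$. This costs $O(\eta n\log n)$. Order the other groups arbitrarily; in each of them, at least half of the members are misplaced. Concatenating the groups and pivots gives $\Lambda$ with
$$\mathbb E\,d_U(\Lambda,\pi_0)\le2ne^{-\Omega(\eta^2L)}+n^{1-\eta}+O(1)\le n^{1-c}.$$
The cost is $(1+O(\eta))n\log n/C_s$, and it remains to rescale $\eta$.

**Lower bound.** At most $n^{2d}$ rankings lie at Ulam distance $d$ from a given one. For uniform $\pi_0$, this gives
$$H(\pi_0\mid\Lambda)\le\log(n+1)+2\log n\cdot\mathbb E\,d_U=o(n\log n).$$
Each sample carries at most $C_s$ nats, so $C_s\,\mathbb ET\ge\log n!-o(n\log n)$. ∎

We also need a version for one alternative. Let $X\in[K]$ be unknown. A *probe* at $p$ returns a fresh copy of $V_s$ if $X\le p$, and of $s-1-V_s$ otherwise.

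**Lemma D.2.** *For every $\zeta>0$ there is a search that, as $K\to\infty$, finds every $X$ with probability $1-o(1)$. It uses at most $(1+\zeta)\log K/J_s$ probes in expectation, and $O_\zeta(\log K)$ probes always.*

*Proof.* Since $\mathbb EV_s<(s-1)/2$, repeated probes simulate reliable comparisons. Repeat the proof of Lemma D.1 with $M=1$, keeping rule (a). When (a) does not apply, some $p$ has $|\Pr[X\le p]-1/2|\le\gamma$. Probe it. This lowers $\Phi$ by $J_s-o_\gamma(1)$ in expectation.

Truncation and removal of the prior are unchanged. Now pad $K$ to a power of $B$ and run the walk, which has no leftovers. ∎

## E Proofs of Theorem 4.1 and Corollary 4.2

### Proof of Theorem 4.1

Let $\pi_0$ be uniform, and note that $\ell=\Theta(\log n)$. Fix $\zeta>0$ such that
$$\Gamma=\frac1{C_s}-\frac{1+\zeta}{(s-1)J_s}>0.$$
We will choose a small $f>0$ and then a smaller $\eta>0$. Constants in $O(\cdot)$ do not depend on $f$ or $\eta$. Call $\lfloor fn\rfloor$ fixed alternatives *late*, and the other $n'$ *early*.

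**Phase 1.** Apply Theorem 3.1 to the early alternatives, obtaining a list $\Lambda$. Cut its consecutive pairs into $m=\lfloor(n'-1)/w\rfloor$ *segments* of $w=(s-2)\lceil\log^2n\rceil$ pairs each, ignoring the remainder. Cut each segment into blocks of $s-1$ consecutive alternatives, successive blocks sharing one alternative.

A *visit* of a late alternative $x$ to a segment samples $x$ together with that segment's next block, in cyclic order. It returns the number of alternatives placed ahead of $x$. After $N$ visits, every pair of the segment has been sampled at least $(s-2)N/w-1$ times.

**Phase 2.** Each late $x$ draws a uniform shift $u_x\in[m]$ and runs Lemma D.2 with $K=\lceil2m/w\rceil$. A probe at $p$ is implemented by a visit to segment $pw-u_x$. If this index is below $1$ or above $m$, we simulate the answer, treating $x$ as after or before that segment, respectively.

The search returns a range of at most $w$ segments. A binary search among their $O(w^2)$ alternatives, with error probability $1/\log n$, picks a gap for $x$ using $O(\log\log n)$ samples. If the range is empty, any gap is used. When all searches have finished, insert the late alternatives into their gaps, breaking ties arbitrarily. Call the result $\Lambda'$.

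**Phase 3.** Run Algorithm 1 on $\Lambda'$, but sample a window only until each of its pairs has $R$ samples. For pairs that were consecutive in $\Lambda$, samples from visits count. A certificate uses the first $R$ counted samples of its pair.

**Correctness.** At most $2n$ pairs are consecutive in $\Lambda$ or in $\Lambda'$, and each is fixed before its first counted sample. The bounds on certificates in Appendix B use only the conditional law of each sample given the past. They therefore still apply, if for the analysis we complete a pair's samples to $R$ by fictitious ones. The error probability is at most $\epsilon/2+\epsilon/4+\epsilon/4$, and (1) remains valid.

**Distribution of the visits.** Condition on Phase 1 and on the true order of the early alternatives. Fix a smallest set of *bad* alternatives whose deletion leaves $\Lambda$ sorted. Its size $U$ has unconditional mean at most $n^{1-c}$.

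Each late alternative falls in a uniform gap of the true early order. Two of them fall in prescribed gaps with probability at most $2/n'^2$. Let $y_x$ be the segment containing the pair of $\Lambda$ that begins with the true early predecessor of $x$. Then $y_x$ takes each value with probability at most $1/m$. For $x\ne x'$, the pair $(y_x,y_{x'})$ takes each value with probability at most $2/m^2$.

Call $x$ *regular* if $y_x$ is defined, its predecessor is not bad, and $w\nmid y_x+u_x$. Unconditionally, this has probability $1-o(1)$. For regular $x$, a visit to a segment without bad alternatives is exactly a probe for the target $\lceil(y_x+u_x)/w\rceil$, by (P1).

Let the *ideal search* of $x$ be the one in which every probe has this law. We take the ideal searches independent given the targets. We couple each with the real search until it visits a segment containing a bad alternative. Let $N_{x,t}$ count its visits to segment $t$, with $N_{x,t}=0$ for irregular $x$, and put $N_t=\sum_xN_{x,t}$. By Lemma D.2,
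$$\mathbb E\sum_tN_t\le(1+\zeta)\frac{fn\log n}{J_s}.\tag{4}$$

Let $a(z,z')$ be the expected number of probes at $z'/w$ when the target is $\lceil z/w\rceil$, and let it be zero if $w\nmid z'$. Then $\sum_{z'}a(z,z')=O(\log n)$. The map $(y,u)\mapsto(y+u,t+u)$ is injective, and $y+u\le2m$. Hence
$$\mathbb EN_{x,t}\le\frac1{m^2}\sum_{y,u\in[m]}a(y+u,t+u)=O\Big(\frac{\log n}m\Big).\tag{5}$$
In the same way, $\mathbb E[N_{x,t}N_{x',t}]=O(\log^2n/m^2)$ for $x\ne x'$. Since $N_{x,t}=O(\log n)$ and $fw\to\infty$, for large $n$ we obtain
$$\mathbb EN_t^2=O\big((fw\log n)^2\big).\tag{6}$$

At most $2U$ segments contain a bad alternative. By (5), the coupling of $x$ fails with probability $O(U\log n/m)$, whose mean is $o(1)$. If $N_t'$ counts the real visits to segment $t$, then unconditionally
$$\mathbb E\sum_t|N'_t-N_t|=o(n\log n).\tag{7}$$

**Quality of $\Lambda'$.** A bad alternative lies within $w+1$ segments of $y_x$ with probability $O(w\,\mathbb EU/m)=o(1)$. So with probability $1-o(1)$, the alternative $x$ is regular and is inserted in the gap following its true predecessor.

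Delete the bad alternatives, the late alternatives for which this fails, and the late alternatives that share their true gap with another. The last group has expected size $O(f^2n)$. What remains of $\Lambda'$ is sorted. By (1), steps 3 and 4 of Algorithm 1 cost $(O(f^2)+o(1))n\log n$.

**The saving.** Let $\rho=\sqrt f\log n$, which is at most $R$ for small $f$. Put $\nu_t=\min\{\rho,(s-2)N_t'/w\}$. A window made of $s-1$ pairs of segment $t$ needs at most $R-\nu_t+1$ new samples.

All but $O(fn+m)$ pairs of the segments lie in such windows, since the exceptions arise only near late alternatives and ends of segments. Step 1 therefore saves at least
$$\frac w{s-1}\sum_t\nu_t-O\big((fn+m)\rho+n\big)$$
samples. Replace $N_t'$ by $N_t$ using (7). Then apply $\min\{\rho,z\}\ge z-z^2/\rho$ and (6). The expected saving is at least
$$\frac{s-2}{s-1}\,\mathbb E\sum_tN_t-\big(O(f^{3/2})+o(1)\big)n\log n.$$

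The visits themselves cost $\mathbb E\sum_tN_t+o(n\log n)$. So the total cost is at most
$$(1+\eta)\Big(\frac{(1-f)n\log n}{C_s}+\frac{n\ell}{(s-1)D_2}\Big)+\frac{\mathbb E\sum_tN_t}{s-1}+\big(O(f^{3/2})+o(1)\big)n\log n.$$
By (4), this is at most
$$A-\big(\Gamma f-O(f^{3/2})-O(\eta)-o(1)\big)n\log n.$$
Choose $f$ and then $\eta$ so that the bracket stays above a positive constant.

**Small $\beta$.** As $\beta\to0$,
$$\log i-H(V_i)=\frac{\beta^2(i^2-1)}{24}+O(\beta^3).$$
The equal mixture of the laws of $V_s$ and $s-1-V_s$ is within $O(\beta^2)$ of uniform, so its entropy is $\log s-O(\beta^4)$. Hence
$$(s-1)J_s-C_s=\frac{\beta^2}{24}\sum_{i=2}^s(s^2-i^2)+O(\beta^3),$$
which is positive for $s\ge3$ and small $\beta$. ∎

### Proof of Corollary 4.2

Let $F(\beta)=C_3-2J_3$. By Lemma 2.3, Corollary 2.4 and Theorem 4.1, the formula $r^\star=(1+o(1))A$ holds if and only if $F(\beta)\ge0$.

Put $c=\cosh\beta$. The equal mixture of the laws of $V_3$ and $2-V_3$ is $\nu=(c,1,c)/(1+2c)$, and
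$$F=\log6-H(V_2)+H(V_3)-2H(\nu).$$
Thus $F(0)=0$ and $F(\infty)=\log(3/2)>0$. We have $\frac d{d\beta}H(V_i)=-\beta\operatorname{Var}V_i$, and
$$\operatorname{Var}V_2=\frac1{2+2c},\qquad\operatorname{Var}V_3=\frac{2c+4}{(1+2c)^2},\qquad\frac d{d\beta}H(\nu)=-\frac{2\sinh\beta\,\log c}{(1+2c)^2}.$$
It follows that $F'(\beta)$ has the sign of
$$8\cdot\frac{\sinh\beta}\beta\cdot\frac{(1+c)\log c}{8c+7}-1.$$
Both fractions increase with $\beta$. For the second, the logarithmic derivative in $c$ is $\frac1{c\log c}-\frac1{(1+c)(8c+7)}>0$. Their product runs from $0$ to $\infty$. So $F$ first decreases and then increases, and it has exactly one positive zero. Numerical evaluation gives $\beta^\star\approx2.44$. ∎

## F Proof of Theorem 5.1

**Lower bound.** Apply Lemma C.1 with $\theta=(i,j)$, where $k<i\le n$ and $1\le j\le k$. The ranking $\sigma^\theta$ is obtained by moving the alternative in position $i$ to position $j$. If $\sigma^\theta=\sigma'$, then the top-$k$ list of $\sigma$ is the top-$(k+1)$ list of $\sigma'$ without its $j$-th entry. These $k$ lists are distinct, and none is the top-$k$ list of $\sigma'$. So we may take $N=k$.

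Let $b$ be the moved alternative. By (P3), the $t$-th divergence is zero if $b\notin S_t$. Otherwise it is at most $\beta\sum_{a\in S_t,\,a\succ_{\pi_0}b}\mu_{ab}$. The sum of these bounds over $b$ is at most $D_s$. Therefore
$$\frac{D_s\,\mathbb ET}{n-k}\ge(1-\epsilon)\log(k/\epsilon)-\log2.$$

**Scores.** Fix a small $\eta>0$ and a constant $R_0$. Sample a group of $s$ alternatives $R_0$ times. Let $L_\tau$ be the likelihood of these samples under center $\tau$, and let $\sigma$ be the true center. Give each member $b$ the score
$$W_b=\log\frac{\frac1{s!}\sum_\tau L_\tau}{\max_{\tau:\ b\text{ first}}L_\tau}-1.$$
Then $|W_b|\le K:=R_0\beta\binom s2+1$. If $b$ is first in $\sigma$, the denominator is at least $L_\sigma$, so $\mathbb Ee^{W_b}\le1/e$.

For any $b$, the numerator is at least $L_\sigma/s!$. The law of large numbers and (P3) give
$$\liminf_{R_0\to\infty}\frac{\mathbb EW_b}{R_0}\ge\min_{\tau:\ b\text{ first}}\mathrm{KL}(\mathcal M_\sigma\|\mathcal M_\tau)\ge\beta\sum_{a\succ_\sigma b}\mu_{ab}.$$
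We can therefore fix $R_0$ such that $\mathbb E\sum_bW_b\ge(1-\eta)R_0D_s$.

**Elimination.** Let $\ell_k=\log(2k/\epsilon)$. While more than $\eta n$ alternatives survive, partition them uniformly at random into groups of $s$, leaving fewer than $s$ idle. Score every group, add each score to the running total of its alternative, and eliminate the alternatives whose total reaches $\ell_k$.

The sum of all $n$ totals never exceeds $n(\ell_k+K)$. Each group raises it by at least $(1-\eta)R_0D_s$ in conditional expectation. Apply this to any finite number of rounds and pass to the limit. The expected number of samples is at most
$$\frac{n(\ell_k+K)}{(1-\eta)D_s}.$$

Let $b$ be among the top $k$. Whenever it is put in a group, that group contains an alternative preceding it with conditional probability at most $sk/(\eta n-1)=o(1)$. Hence, for large $n$,
$$\mathbb E[e^{W_b}\mid\text{past}]\le1/e+o(1)\,e^K\le1.$$
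The exponential of its total is thus a nonnegative supermartingale. By the maximal inequality, $b$ is eliminated with probability at most $e^{-\ell_k}$. So all of the top $k$ survive with probability at least $1-\epsilon/2$.

**Finishing.** Place the at most $\eta n$ survivors independently and uniformly in $\lceil8k^2/\epsilon\rceil$ bins. Two of the top $k$ share a bin with probability at most $\epsilon/16$. Using (P4), find the first alternative of each bin with error probability $\epsilon/(8k)$. Sort these winners with error probability $\epsilon/8$, and output the first $k$.

Only errors in the bins of the top $k$ matter, so this stage fails with probability less than $\epsilon/2$. It uses $O(\eta n\log(k/\epsilon))$ samples. Since $\ell_k\to\infty$ and $\eta$ is arbitrary, the theorem follows. ∎
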